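# A RANDOMIZED POLYNOMIAL PIVOTING METHOD FOR NONLINEAR PROGRAMS WITH POSITIVELY BOUNDED JACOBIANS AND BOUNDED HANDICAP

Claude

*Autonomous unpublished manuscript*

## CHAPTER I

## INTRODUCTION

### I-1. The Problem and Its Pivots

This report concerns the number of principal pivots needed to solve

(1) minimize $zW(z)$ subject to $W(z)\ge 0,\ z\ge 0$,

where $W:\mathbb R^N\to\mathbb R^N$ is continuously differentiable, with Jacobian matrix $J(z)$. Following Cottle [2], we call the Jacobian *positively bounded* if, for some $0<\delta<1$,

(2) every principal minor of every $J(z)$ lies in $[\delta,1/\delta]$.

Cottle proved that (1) then has a solution of value zero. His proof is an algorithm made of *major cycles*. In each cycle one variable is driven, and a principal pivot is made whenever another variable blocks it. The proof limits the number of pivots only by counting bases, and there are $2^N$ of these.

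We obtain a polynomial bound in terms of the *handicap*, the usual measure of distance from monotonicity. A matrix $M$ has *handicap constant* $H\ge1$ if

$$H\sum_i \big(x_i(Mx)_i\big)^+\ \ge\ \sum_i \big(x_i(Mx)_i\big)^-\qquad\text{for all }x .$$

This is the class $P_*(\kappa)$ of [9], with $H=1+4\kappa$. The case $H=1$ is positive semi-definiteness. We allow an unknown scaling of the rows and assume:

(3) there is a vector $d^*\in[1,D]^N$ such that $\operatorname{diag}(d^*)J(z)$ has handicap constant $H$ for every $z$.

The algorithms are given $\delta$, $H$ and $D$, but not $d^*$. By compactness, every mapping that satisfies (2) and has bounded partial derivatives satisfies (3) for some $H$. That $H$ may be exponentially large.

### I-2. Results and Earlier Work

Put
$$\Lambda=2ND\sqrt H/\delta^2 .$$

The main theorem, IV-(1), says that under (2) and (3) a randomized sequence of major cycles finds the exact solution of (1) in

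$$O\big(\sqrt H\,N^3\,(1+\log D)\,\log\Lambda\big)$$

principal pivots in expectation. Neither monotonicity nor second derivatives are assumed. The bound does not depend on $W(0)$, on the size of the solution, or on how nearly degenerate the solution is. Cottle's constant enters only through $\log(1/\delta)$.

As in [2], this count supposes that blocking values can be found. Theorem IV-(2) dispenses with that supposition when $D=1$. It solves (1) by solving, in expectation, $O(\sqrt H N^3\log^2\Lambda)$ principal subsystems of equations $W_S(z)=\text{const}$. For this class of mappings, therefore, the inequalities cost only a factor polynomial in $N$, $H$ and $\log(1/\delta)$ over the equations.

Standard complementary pivoting methods need exponentially many steps even for linear mappings [12], including symmetric positive definite ones [5]. Polynomial pivot bounds are known for special matrix classes [6]. For linear programming, random perturbation of the bounds gives the polynomial method of Kelner and Spielman [8] and the analysis in [1].

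The handicap has been exploited through interior point methods. For linear mappings, the bound of [9] is linear in $H$. Ma, Végh and Vladu [10] recently reduced the dependence to $\sqrt H$, and E.-Nagy and Végh [3] treated an unknown scaling. Polynomial interior point bounds for nonlinear mappings, such as [7], require a further smoothness condition. The present bound has the square root and allows the unknown scaling. It holds for pivoting, and for nonlinear mappings that are only continuously differentiable.

The method replaces each complementarity condition by a randomly placed staircase that follows a hyperbola $z_iw_i=\mu$. It is thus a discrete form of the central path [9]. Approximation of monotone curves by steps goes back to Minty [11]. The $2\times2$ inequality II-(3) is Väliaho's [15], and the settling of variables in Chapter IV follows the plan of Tardos [14]. The key step is the counting theorem III-(4). It expresses the expected number of pivots as an area, and compares that area with one swept by an injective mapping.

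The hypothesis (3) is not removed. A comparable bound under (2) alone would settle the open complexity of linear complementarity problems with positive principal minors.

### I-3. Notation and Conventions

We assume $N\ge2$, (2) and (3) throughout, so that $\Lambda\ge4$. Logarithms are to base 2, and $\ell=\lceil\log\Lambda\rceil$. All norms and distances are maximum norms.

Let $\Gamma=\{(z,w): w=W(z)\}$. *Pair $i$* of a point of $\Gamma$ is $(z_i,w_i)$. For $S\subseteq\{1,\dots,N\}$, the *basis* $S$ has nonbasic variables $w_i\ (i\in S)$ and $z_i\ (i\notin S)$. The other variables are basic. We write $W^S$ for the mapping from nonbasic to basic variables and call its Jacobian matrix a *tableau*. To evaluate $W^S$ is to solve one principal subsystem of equations. A *pivot on $i$* exchanges the roles of $z_i$ and $w_i$.

Arithmetic and evaluations are exact, and random real numbers may be drawn. In IV-(1) the algorithm may also find the value at which a driven variable is first blocked and, if $D>1$, read entries of the tableau there. For linear mappings these are the usual ratio test and tableau operations.

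Statements and formulas share one numbering in each chapter. Thus II-(4) is item (4) of Chapter II.

## CHAPTER II

## THE GRAPH OF THE MAPPING

### II-1. Tableaus and the Handicap

We use the following result of [2, IV-(23) and V-(4)], applied repeatedly.

(1) **Theorem** (Cottle). Each $W^S$ is defined and continuously differentiable on all of $\mathbb R^N$. The principal minor of its tableau on an index set $T$ is $\det J_{S\triangle T}/\det J_S$, where $J_S$ is the principal submatrix of $J$ on $S$. In particular, this minor lies in $[\delta^2,\delta^{-2}]$.

For a tableau $M$ and indices $i\ne r$, put $\Delta=m_{ii}m_{rr}-m_{ir}m_{ri}$ and

$$\chi_{ir}=\frac{|m_{ir}|}{\sqrt{m_{ii}m_{rr}}+\sqrt\Delta}. \tag{2}$$

A pivot on $i$ divides both numerator and denominator by $m_{ii}$. A pivot on $r$ divides both by $m_{rr}$. So neither pivot changes $\chi_{ir}$.

(3) **Lemma.** In every tableau, $\chi_{ir}^2\le H d_r^*/d_i^*$. Every entry of every tableau is at most $\Lambda/N$ in absolute value.

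*Proof.* The products $x_j(Mx)_j$ are the products $\dot z_j\dot w_j$ for a tangent vector of $\Gamma$. Hence I-(3) holds for every tableau.

Let $0<s<1$. Take $x_r=1$, $x_i=-s\,m_{ir}/m_{ii}$, and the other coordinates zero. Then

$$x_i(Mx)_i=-\frac{s(1-s)m_{ir}^2}{m_{ii}},\qquad x_r(Mx)_r=\frac{(1-s)m_{ii}m_{rr}+s\Delta}{m_{ii}}>0 .$$

Therefore

$$d_i^*m_{ir}^2\le Hd_r^*\Big(\frac{m_{ii}m_{rr}}{s}+\frac{\Delta}{1-s}\Big).$$

The minimum of the bracket over $s$ is $(\sqrt{m_{ii}m_{rr}}+\sqrt\Delta)^2$, which proves the first assertion. By (1), it follows that $|m_{ir}|\le2\sqrt{HD}\,\delta^{-2}\le\Lambda/N$. Diagonal entries are at most $\delta^{-2}$. ∎

### II-2. Proximity and Existence

(4) **Proximity Theorem.** Let $P,P'\in\Gamma$. Suppose each pair of $P-P'$ is within distance $\eta$ of some point $(a,b)$ with $ab\le0$. Then $\|P-P'\|\le\Lambda\eta$.

*Proof.* For each $i$, choose $\theta_i\in[0,1]$ with $(1-\theta_i)a+\theta_ib=0$ for the point $(a,b)$ belonging to pair $i$. Define

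$$\Phi_i(z)=(1-\theta_i)z_i+\theta_iW_i(z).$$

The values of $\Phi$ at $P$ and $P'$ differ by at most $\eta$.

The determinant of $\Phi'(z)$ is affine in each $\theta_i$. At the vertex $\theta=1_S$ of the cube it equals $\det J_S>0$, so it is positive on the whole cube.

Let $x$ solve $\Phi'(z)x=e_r$. By Cramer's rule, each coordinate of $(x,Jx)$ is a function affine in each $\theta_i$, divided by this determinant. Its value is therefore a weighted average of its values at the vertices. At a vertex, that coordinate is $0$, $1$, or a tableau entry. By (3), it is at most $\Lambda/N$ in absolute value.

Hadamard's theorem [13] says that a continuously differentiable self-mapping of $\mathbb R^N$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. So the point of $\Gamma$ is a function of $\Phi\in\mathbb R^N$, with all partial derivatives bounded by $\Lambda/N$. Integrate along a segment. ∎

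Taking $\eta=0$ shows that distinct points of $\Gamma$ satisfy $(z_i-z_i')(w_i-w_i')>0$ for some $i$.

(5) **Definition.** A set $C\subset\mathbb R^2$ is a *descending curve* if it meets every line of slope 1, and any two of its points satisfy $(z-z')(w-w')\le0$.

(6) **Corollary.** Given descending curves $C_1,\dots,C_N$, exactly one point of $\Gamma$ has pair $i$ on $C_i$ for every $i$.

*Proof.* Each $p\in\mathbb R^2$ can be written uniquely as $c+\sigma_i(p)(1,1)$ with $c\in C_i$. The number $\sigma_i(p)-\sigma_i(p')$ lies between the two coordinates of $p-p'$, so $\sigma_i$ is continuous.

Put $\Psi_i(z)=\sigma_i(z_i,W_i(z))$. By (4), $\|z-z'\|\le\Lambda\|\Psi(z)-\Psi(z')\|$. Thus $\Psi$ is injective and has closed image. The image is open by invariance of domain. So $\Psi$ takes the value $0$ exactly once. ∎

When each $C_i$ is the boundary of the nonnegative quadrant, (6) gives the unique solution of I-(1). We denote it by $P^*=(z^*,w^*)$.

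## CHAPTER III

## MAJOR CYCLES ON RANDOM STAIRCASES

### III-1. Staircases

Each index is either *free* or *settled*. For a settled index, one of its two variables is known to vanish at $P^*$. That variable is kept nonbasic at zero, so the pair stays on a coordinate axis.

Fix $R>0$ and weights $d_i\in[1,D]$. For each free $i$, draw $\xi_i,\eta_i$ independently and uniformly from $[0,1)$, and put

$$\zeta_i=R\,2^{\xi_i},\qquad \omega_i=R\,2^{\eta_i}/d_i .$$

(1) **Definition.** The *staircase* $C_i(t)$ of level $t\in\mathbb R$ consists of the vertical ray

$$z=\zeta_i,\qquad w\le\omega_i2^{-t},$$

followed, for $k=0,1,2,\dots$, by the segments

$$w=\omega_i2^{k-t},\qquad \zeta_i2^{-k-1}\le z\le\zeta_i2^{-k},$$
$$z=\zeta_i2^{-k-1},\qquad \omega_i2^{k-t}\le w\le\omega_i2^{k+1-t}.$$

We count the ray as a segment.

A staircase is a descending curve. Its corners are the points

$$(\zeta_i2^{-k-e},\ \omega_i2^{k-t}),\qquad k\ge0,\quad e\in\{0,1\}.$$

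Everywhere on it $zw\le\zeta_i\omega_i2^{-t}$. Off the ray, $zw$ is at least half that number. As $t$ increases, the horizontal segments slide downward and the vertical lines stay in place.

(2) **Lemma.** Suppose $z_i^*\le R$ for every free $i$. Let $P\in\Gamma$ have its settled pairs on their axes and its free pairs on staircases of levels at least $t$. Then $\|P-P^*\|\le2\Lambda R\,2^{-t/2}$.

*Proof.* For free $i$, pair $i$ of $P^*$ lies on the descending curve

$$\{z=0,\ w\ge0\}\ \cup\ \{0\le z\le\zeta_i,\ w=0\}\ \cup\ \{z=\zeta_i,\ w\le0\}.$$

A point of the staircase with $w\le0$ lies on this curve. Any other point of the staircase is within $\min(z,w)\le\sqrt{zw}\le2R\,2^{-t/2}$ of it. Apply II-(4). ∎

Let $t$ be an integer, and suppose every free index has level $t$ or $t+1$. A *major cycle for $r$* raises the level $s$ of one free index $r$ continuously from $t$ to $t+1$. The other levels stay fixed. By II-(6), exactly one point $P(s)\in\Gamma$ has every pair on its current curve. By II-(4), it depends continuously on $s$.

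A *state* is a choice of one segment for each free index. The coordinate that is constant on the segment is made nonbasic, with that constant as its value. A state thus determines a point of $\Gamma$ through one evaluation of some $W^S$. The state is *valid at $s$* if every free pair of that point lies on its chosen segment. The point is then $P(s)$. Passing from a segment to the adjacent one is a pivot.

(3) **Lemma.** With probability one, a major cycle has the following properties.

(a) No pair is at a corner when $s=t$ or $s=t+1$. At no $s$ are two pairs other than $r$ both at corners.

(b) The point $P(s)$ is first stationary, then moves without repeating itself while pair $r$ lies on one horizontal segment, and then is stationary again. Any of these stages may be absent.

*Proof.* For a set $A$ of free indices, let $\Sigma_A$ be the set of points of $\Gamma$ whose pairs outside $A$ lie on their curves. It does not depend on the random numbers of the indices in $A$. By II-(1), it is covered by countably many continuously differentiable images of $\mathbb R^{|A|}$, one for each choice of segments.

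For fixed $s$, the projection of $\Sigma_{\{i\}}$ to pair $i$ is therefore a null set in $\mathbb R^2$. Likewise, the projection of $\Sigma_{\{i,j,r\}}$ to pairs $i$ and $j$ is a null set in $\mathbb R^4$. Each corner has a density in the plane, and corners of different indices are independent. This proves (a).

For (b), let $s<s'$ and $P(s)\ne P(s')$. The pairs other than $r$ stay on fixed descending curves. By II-(4), the changes in $z_r$ and $w_r$ are therefore nonzero and have the same sign. No point of $C_r(s')$ lies strictly above and to the right of a point of $C_r(s)$, so both changes are negative.

Hence pair $r$ passes through the segments in order, and $P(s)$ is stationary while that pair is on a vertical segment. On a horizontal segment, $w_r$ decreases strictly. The next horizontal segment is twice as high, so by (a) it cannot be reached in the same cycle. ∎

### III-2. The Counting Theorem

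(4) **Theorem.** Consider a major cycle for $r$, a free index $i\ne r$, and a number $c>0$. The expected number of values of $s$ at which pair $i$ is at a corner and

$$\chi_{ir}^2\le c\,d_r/d_i \tag{5}$$

is at most $12\sqrt c$.

*Proof.* Condition on all the random numbers except $\xi_i$ and $\eta_i$. This fixes the surface $\Sigma_{\{i,r\}}$. Partition it into countably many Borel pieces according to the segments that contain the other pairs.

On each piece, use the corresponding basis with $z_i$ and $z_r$ nonbasic. The piece is then part of a continuously differentiable graph over $(z_i,z_r)$. The derivatives of $(w_i,w_r)$ are the tableau entries $m_{ii},m_{ir},m_{ri},m_{rr}$. By (3a) and the invariance of II-(2), at the events being counted this tableau gives the same $\chi_{ir}$ as the current one.

Let $t_i\in\{t,t+1\}$ be the level of $i$. Let $\Sigma$ be the part of the surface where (5) holds, the four coordinates $z_i,w_i,z_r,w_r$ are positive, and

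$$\tfrac12\le\frac{z_iw_i}{R^22^{-t_i}/d_i}\le4,\qquad\quad \tfrac14\le\frac{z_rw_r}{\zeta_r\omega_r2^{-t}}\le1 . \tag{6}$$

By (3), the events being counted occur at distinct points of $\Sigma$. From (6), on $\Sigma$ we have

$$\rho:=\frac{z_rw_r}{z_iw_i}\le16\,\frac{d_i}{d_r}. \tag{7}$$

Define two mappings from $\Sigma$ to the plane:

$$F=(\log z_i,\ \log w_i),\qquad G=(\log z_iw_i,\ \log z_rw_r).$$

On each piece we use the coordinates $(\log z_i,\log z_r)$. We also use the area formula [4]: for a continuously differentiable plane mapping on a Borel set, the integral of the absolute Jacobian determinant equals the area of the image counted with multiplicity.

*The mapping $F$ counts the events.* As $(\xi_i,\eta_i)$ ranges over $[0,1)^2$, each corner of $C_i(t_i)$ sweeps a unit square uniformly in logarithmic coordinates. Different corners sweep disjoint squares. So the conditional expectation of the count is at most

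$$\int_{\mathbb R^2}\#F^{-1}(y)\,dy=\int_\Sigma|\det F'| . \tag{8}$$

*The mapping $G$ is injective.* Suppose two points of $\Sigma$ have the same value of $G$. Their pairs $i$ lie on one branch of a hyperbola, and so do their pairs $r$. Their other pairs lie on common descending curves. By II-(4) with $\eta=0$, the points coincide. By (6), the image of $G$ lies in a rectangle with sides 3 and 2. Hence

$$\int_\Sigma|\det G'|\le6 . \tag{9}$$

*Comparison of the determinants.* Put $g_{jk}=m_{jk}z_k/w_j$ for $j,k\in\{i,r\}$. Then

$$|\det F'|=|g_{ir}|,\qquad \det G'=1+g_{ii}+g_{rr}+\det g ,$$

and the four terms of the last sum are positive. With $\lambda=z_iz_r/(w_iw_r)$, we have

$$g_{ii}g_{rr}=\lambda\, m_{ii}m_{rr},\qquad \det g=\lambda\Delta,\qquad g_{ir}^2=\lambda\rho\, m_{ir}^2 .$$

The inequality of the arithmetic and geometric means gives

$$|g_{ir}|=\chi_{ir}\sqrt\rho\,\Big(\sqrt{g_{ii}g_{rr}}+\sqrt{\det g}\Big)\le\tfrac12\chi_{ir}\sqrt\rho\,\det G' .$$

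By (5) and (7), $\chi_{ir}\sqrt\rho\le4\sqrt c$. Thus $|\det F'|\le2\sqrt c\,\det G'$, and (8) and (9) complete the proof. ∎

By II-(3), condition (5) always holds with $c=HD^2$. So, with probability one, corners are met at only finitely many values of $s$. By (3), just one pair is at a corner at each of them. The path $P(s)$ can therefore be followed by single pivots: keep the state as long as it is valid, then pivot on the pair that is leaving its segment.

Call a pivot on $i\ne r$ *unbalanced* if $\chi_{ir}^2>2H\,d_r/d_i$. All other pivots, including those on $r$, are *balanced*.

(10) **Corollary.** The expected number of balanced pivots in a major cycle is at most $17\sqrt H\,N$.

*Proof.* There are at most two pivots on $r$, by (3b). Each other index contributes at most $12\sqrt{2H}<17\sqrt H$. ∎

(11) **Remark.** The factor $\sqrt H$ in (10) cannot be improved, even when every principal minor equals 1. Take $R=1$, $D=1$, and

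$$W(z)=(z_1,\ z_2+5\sin\nu z_1)$$

with $\nu$ large. Then $H=25\nu^2/4$ is a handicap constant.

Raise the two levels alternately, index 1 first. The variable $z_1$ crosses $[\tfrac12,1]$ during the five major cycles for index 1 with $-1\le t\le3$. In those cycles the first corner of the second staircase has $-2\le w-z\le3$. Since $w_2-z_2=5\sin\nu z_1$, pair 2 passes that corner whenever the sine runs from one extreme to the other within a cycle. So one of the five cycles has $\Omega(\sqrt H)$ pivots in expectation.

## CHAPTER IV

## EXACT SOLUTION OF THE PROGRAM

### IV-1. The Main Theorem

(1) **Theorem.** Let $W$ satisfy I-(2) and I-(3), with $\delta,H,D$ given. With probability one, the algorithm below stops with the exact solution of I-(1). Its expected number of pivots is at most

$$222\,\sqrt H\,N^3\,(1+\log D)\,\lceil\log\Lambda\rceil .$$

The algorithm is as follows.

Step 0) Declare all indices free, and put $d_i=1$ for every $i$.

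Step 1) Pivot to the basis whose nonbasic variables are the $z_i$ of the free indices and the vanishing variables of the settled indices. Set these to zero, obtaining a point $P^0$. If $w_i^0\ge0$ for every free $i$, stop and return $P^0$.

Step 2) Let $v=\max\{-w_i^0: i\text{ free}\}$ and $R=2\Lambda v$. Settle every free $i$ with $w_i^0>\Lambda v$, recording $z_i^*=0$.

Step 3) Draw new staircases for the free indices. Give them level $-3\ell$, and set $z_i=\zeta_i$ for each free $i$.

Step 4) For $t=-3\ell,\dots,10\ell-1$, perform a major cycle for each free index $r$ in turn. If an unbalanced pivot falls due in a cycle for $r$, double $d_r$ and return at once to step 1.

Step 5) Settle every free $i$ whose current value satisfies $z_i>v/(2\Lambda)$, recording $w_i^*=0$. Return to step 1.

*Proof.* We show by induction that all recorded equations are true and that $d\le d^*$.

*Step 1.* Suppose the algorithm stops. The free pairs of $P^0$ and of $P^*$ lie on the boundary of the nonnegative quadrant, and their settled pairs lie on the same axes. So $P^0=P^*$, by II-(6).

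*Step 2.* Otherwise $v>0$, and every free pair of $P^0$ is within $v$ of that boundary. By II-(4), $\|P^0-P^*\|\le\Lambda v$. An index settled in this step therefore has $w_i^*>0$, and so $z_i^*=0$. An index that stays free has $z_i^*\le R$ and $w_i^*\le R$. An index attaining $v$ stays free.

Let $m$ be the largest $z_i^*$ among the indices that stay free. For each of these indices, the $z$-coordinates of $P^0$ and $P^*$ differ by at most $m$. The settled pairs lie on common axes. A second use of II-(4) gives $v\le\|P^0-P^*\|\le\Lambda m$. Hence some free index has $z_i^*\ge v/\Lambda$.

*Step 3.* The new point has $|z_i-z_i^*|\le2R$ for every free $i$. By II-(4), its free $w_i$ are at most $R+2\Lambda R<3\Lambda R$. The top of the ray of $C_i(-3\ell)$ has height at least $R\Lambda^3/D\ge4\Lambda R$. So each free pair lies on its ray, and the initial state is valid.

*Step 4.* At an unbalanced pivot, II-(3) gives

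$$2H\,d_r/d_i<\chi_{ir}^2\le H\,d_r^*/d_i^* .$$

Since $d_i\le d_i^*$, it follows that $2d_r<d_r^*$. Doubling $d_r$ therefore preserves $d\le d^*$. In particular, step 4 is interrupted at most $N\log D$ times in all.

*Step 5.* By III-(2), the final point is within

$$2\Lambda R\,2^{-5\ell}\le\frac{4v}{\Lambda^3}\le\frac{v}{4\Lambda}$$

of $P^*$. Every index settled here has $z_i^*>0$, and so $w_i^*=0$. The free index with $z_i^*\ge v/\Lambda$ is among them. Step 5 is therefore reached at most $N$ times.

Call one execution of steps 3 and 4 a *run*. There are at most $N(1+\log D)$ runs, and each has at most $13\ell N$ major cycles. The free set, the number $R$ and the weights are fixed before the staircases of a run are drawn. So III-(10) applies, conditionally on the past, to every cycle of the uninterrupted run. An interruption only shortens the run, and every pivot actually made is balanced.

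Allow $N$ further pivots for the return to step 1. The conditional expected cost of a run is then at most

$$13\ell N\cdot17\sqrt H N+N\le222\sqrt H N^2\ell .$$

Summing over the runs proves the theorem. ∎

### IV-2. A Version That Only Solves Equations

For a nonlinear mapping, the first blocking value may be hard to find. It need not be found. A valid state identifies $P(s)$ however it was reached, so we may bisect.

(2) **Theorem.** Let $W$ satisfy I-(2) and I-(3) with $D=1$, and let $\delta,H$ be given. There is a randomized algorithm that has access to $W$ only through evaluations of the mappings $W^S$, and that finds the exact solution of I-(1) with an expected number $O(\sqrt H\,N^3\log^2\Lambda)$ of evaluations.

*Proof.* Since $D=1$, every pivot is balanced. We change only the way a major cycle is followed. Divide $[t,t+1]$ into equal intervals of length $h=2^{-c\ell}$, where $c$ is a sufficiently large absolute integer constant.

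Suppose we hold a state that is valid at a grid value of $s$. Test it at $t+1$. If it is valid there, the cycle is finished. Otherwise bisect to find consecutive grid values $s'<s''$ such that the state is valid at $s'$ and invalid at $s''$. Pivot on a pair that has left its segment at $s''$, passing to the adjacent segment on the side where it left. If the new state is valid at $s''$, continue from there. If it is not, abandon the run and draw new staircases.

Each such round takes $O(\ell)$ evaluations. The true path meets a corner in $[s',s'']$. These intervals have disjoint interiors, and with probability one no corner is met at a grid value, as in III-(3a). Hence III-(4) bounds the expected number of evaluations in a run by $O(\sqrt H N^2\ell^2)$. It remains to show that a run is abandoned with probability at most $1/2$.

Rescale $z$ and $w$ by a common factor so that $R=1$. By III-(2), all free coordinates along the path are at most $\Lambda^{O(1)}$ in absolute value. Only corners with $k=O(\ell)$ can come within distance 1 of the path, and we consider only these. Their coordinates lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Consequently:

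- each of them has density at most $\Lambda^{O(1)}$ in the plane;
- the corners of one staircase are at least $\Lambda^{-O(1)}$ apart;
- by II-(4), when $s$ changes by at most $h$, the corners, the point $P(s)$ and the point of the current state each move by at most $\eta/3$, where $\eta=\Lambda^{O(1)}h$.

The exponents here do not depend on $c$.

Fix a grid value $s$ and two free indices $i,j$. Condition on the random numbers of the other indices. By II-(4), the set $\Sigma_{\{i,j\}}$ is the graph of a $\Lambda$-Lipschitz function of $(z_i,z_j)$. Along the path, both of these coordinates lie in $[0,2]$. Project that part of the set to pairs $i$ and $j$. The projection is covered by $O(\Lambda^2/\eta^2)$ cubes of side $\eta$ in $\mathbb R^4$, so its $\eta$-neighborhood has volume $O(\Lambda^2\eta^2)$.

It follows that both pairs of $P(s)$ are within $\eta$ of corners with probability at most $\Lambda^{O(1)}h^2$. Sum over $i,j$, the grid values and the cycles of the run. The total is $\Lambda^{O(1)}h$, which is at most $1/2$ for large $c$.

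Outside this event, at most one pair of $P(s')$ is within $\eta$ of a corner, and it is that close to only one corner. During $[s',s'']$, neither the true path nor the point of the old state can leave a segment anywhere else. The prescribed pivot therefore gives a valid state at $s''$, and the run is completed.

Each phase needs at most two runs in expectation, and there are at most $N$ phases. ∎

### IV-3. Two Applications of the Main Theorem

Suppose a twice continuously differentiable function $K(x,y)$ of $N$ variables is such that $(\nabla_1K,-\nabla_2K)$ has a positively bounded Jacobian. Cottle [2, V-(18)] shows that $K$ is convex-concave and has a nonnegative saddle point. The Jacobian is then positive semi-definite, so $H=D=1$. By (1), this saddle point, which solves the associated pair of symmetric dual programs, is found in $O(N^3\log(N/\delta))$ expected pivots.

For linear mappings, principal minors equal to zero can also be admitted.

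(3) **Corollary.** Let $W(z)=Mz+q$ have integer data of total binary length $L$. Assume I-(3), but not I-(2), and suppose I-(1) has a solution of value zero. Such a solution can be found with an expected number

$$O\big(\sqrt H\,N^3(1+\log D)(NL+\log HD)\big)$$

of principal pivots on a matrix $M+\varepsilon I$, followed by taking the limit of one basic solution as $\varepsilon\to0$.

*Proof.* For $\varepsilon>0$, the matrix $M+\varepsilon I$ satisfies I-(3) with the same constants. For each $x\ne0$, one of its products $x_i((M+\varepsilon I)x)_i$ is positive, so its principal minors are positive. Letting $\varepsilon\to0$ shows that the principal minors of $M$ are nonnegative. For $\varepsilon\le1$, those of $M+\varepsilon I$ are therefore at least $\varepsilon^N$, and they are at most $2^{O(L)}$.

In any basis, with the nonbasic variables at zero, the basic variables are ratios of integer polynomials in $\varepsilon$ with coefficients of size $2^{O(L)}$. Their signs are constant on some interval $(0,\varepsilon_0]$ with $\varepsilon_0=2^{-O(L)}$. Apply (1) at $\varepsilon_0$, with $\log(1/\delta)=O(NL)$. The basis returned gives the solution $z(\varepsilon)$ throughout that interval.

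Let $\bar z$ solve the original problem, and put $x=z(\varepsilon)-\bar z$. Complementarity gives

$$x_i(Mx)_i\le-\varepsilon\, z_i(\varepsilon)\,x_i\le\varepsilon\,\bar z_i^{\,2}/4 .$$

By I-(3), for each $j$,

$$z_j(\varepsilon)\big(z_j(\varepsilon)-\bar z_j\big)\le\tfrac14HD\sum_i\bar z_i^{\,2}.$$

So the rational function $z(\varepsilon)$ is bounded near zero. Its limit exists and solves the original problem. ∎
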